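\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amsthm,times,fullpage,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Indep}{\mathrm{Ind}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\Roots}{\mathrm{Roots}}
\newcommand{\Span}{\mathcal{S}}
\newcommand{\Wt}{\mathcal{W}_t}

\begin{document}

\title{A Short Proof of the Local Lemma\\ for Traceable Focused Stochastic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Achlioptas, Iliopoulos and Kolmogorov proved that a focused stochastic local search algorithm on a finite state space stops quickly under two assumptions: the sequences of flaws it addresses can be recorded by labeled forests (traceability), and its charges satisfy a strict inequality of Local Lemma type. We give a half-page proof of this theorem, with the same assumptions and the same bound. The probability of a long run is bounded by a finite sum whose variables can be summed out one at a time, the states by the definition of the charges and the sets of children in the forest by the assumed inequality. No branching process, generating function or auxiliary lemma is needed.
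\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a finite set $\Omega$ of \emph{states} together with subsets $f_1,\ldots,f_m \subseteq \Omega$, called \emph{flaws}. A flaw is \emph{present} in the states it contains, and the goal is to find a \emph{flawless} state, one that lies in no flaw. To color a graph properly, for instance, one can let $\Omega$ consist of all assignments of colors to the vertices and introduce, for each edge, the flaw that its ends receive the same color.

The Lov\'asz Local Lemma (LLL)~\cite{EL} guarantees a flawless state if, under some probability measure $\mu$, the flaws are unlikely enough and depend on few others. Moser~\cite{Moser} and Moser and Tardos~\cite{MT} showed that for product measures such a state can be found by repeatedly resampling the variables of a present flaw. Their algorithm is \emph{focused}, meaning that each step is a random move aimed at one present flaw. Two lines of work then studied focused algorithms in general. Achlioptas and Iliopoulos~\cite{AI} introduced the flaws/actions framework, which refers to no measure. Harvey and Vondr\'ak~\cite{HV} introduced resampling oracles, whose moves must restore $\mu$ exactly.

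Achlioptas, Iliopoulos and Kolmogorov~\cite{AIK} joined the two lines. They allow arbitrary moves and an arbitrary positive measure, and they replace the probability of each flaw by a \emph{charge}, which also accounts for how far the moves distort the measure. Their main theorem bounds the running time of every \emph{traceable} algorithm whose charges satisfy a strict LLL-type inequality. Its proof first bounds the probability of each sequence of flaws by a product of charges. To add up these products, it constructs a multitype branching process by rejection sampling, computes the offspring distributions, derives the exact probability of each forest, and compares that probability with the product.

Here we prove the same theorem by direct summation. We write a forest as the list of its sets of children, in breadth-first order. The label of each vertex can then be read from the sets that precede its own. As a result, the weighted sum over forests is at most a nested sum in which every level after the first is exactly the quantity that the theorem assumes to be less than~$1$.

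Section~\ref{sec:results} states the results and identifies the ingredients that come from earlier work. Section~\ref{sec:proof} contains the entire proof of the main theorem. Section~\ref{sec:walks}, which that proof does not use, derives the two concrete convergence theorems of~\cite{AIK}.

\section{Statement of Results}\label{sec:results}

The three theorems below are due to~\cite{AIK} and keep their numbers from that paper. Theorem~\ref{thm:main} is the main one, and the other two are special cases.

\subsection{Setup}

Let $U(\sigma) = \{i \in [m] : \sigma \in f_i\}$. An algorithm draws its first state $\sigma_1$ from a distribution $\theta$. If $U(\sigma_k) = \emptyset$, it stops. Otherwise, in step $k$ it chooses some $w_k \in U(\sigma_k)$, possibly depending on the whole past, and \emph{addresses} that flaw by drawing $\sigma_{k+1}$ from a distribution $\rho_{w_k}(\sigma_k,\cdot)$. We set $\rho_i(\sigma,\tau) = 0$ for $\sigma \notin f_i$. Let $N \le \infty$ be the number of steps taken, and let $\Wt$ be the set of sequences $W = (w_1,\ldots,w_t)$ that occur with positive probability as the first $t$ flaws addressed.

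Fix any probability measure $\mu$ that is positive on all of $\Omega$, and define
\[
\gamma_i = \max_{\tau \in \Omega} \frac{1}{\mu(\tau)} \sum_{\sigma \in \Omega} \mu(\sigma)\rho_i(\sigma,\tau) \enspace , \qquad\qquad
\xi = \max_{\sigma \in \Omega} \frac{\theta(\sigma)}{\mu(\sigma)} \enspace .
\]
The number $\gamma_i$ is the \emph{charge} of $f_i$. Given positive numbers $\psi_1,\ldots,\psi_m$ and a set $S \subseteq [m]$, we write $\psi(S) = \prod_{j \in S}\psi_j$, so that $\psi(\emptyset) = 1$.

The two special cases need some more notation. Let $\Span(\theta)$ be the union of the sets $U(\sigma)$ over all $\sigma$ with $\theta(\sigma) > 0$. A transition from $\sigma$ to $\tau$ with $\rho_i(\sigma,\tau) > 0$ \emph{causes} each $j \in U(\tau) \setminus (U(\sigma) \setminus \{i\})$. Let $\Gamma(i)$ consist of all $j$ caused by some transition that addresses $f_i$. The \emph{causality digraph} on $[m]$ has an arc $i \to j$ for each $j \in \Gamma(i)$. Finally, fix any linear order $\pi$ on $[m]$.

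\subsection{A Simple Markov Chain}

The \emph{simple walk} always addresses the $\pi$-greatest flaw present.

\begin{theorem}\label{thm:simple}
Suppose that positive numbers $\psi_1,\ldots,\psi_m$ satisfy
\[
\zeta_i := \frac{\gamma_i}{\psi_i}\sum_{S \subseteq \Gamma(i)} \psi(S) < 1 \qquad \text{for all } i \in [m] \enspace .
\]
Put $\delta = 1 - \max_i \zeta_i$ and $T_0 = \log_2 \xi + \log_2 \sum_{S \subseteq \Span(\theta)} \psi(S)$. Then, for every $s > 0$, the simple walk takes more than $(T_0+s)/\delta$ steps with probability at most $2^{-s}$.
\end{theorem}

\subsection{A Non-Markovian Algorithm}

Let $R$ be any digraph on $[m]$ that contains the causality digraph, and let $\Gamma_R(i)$ be the out-neighborhood of $i$ in $R$. For $X \subseteq [m]$, let $\Indep(X)$ be the family of subsets of $X$ in which no two distinct elements are joined in both directions in $R$. The \emph{recursive walk} maintains a current state $\sigma$, initially drawn from $\theta$, and runs as follows.
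\begin{itemize}
\item Main loop: while $U(\sigma) \ne \emptyset$, call \textsc{Address} on the $\pi$-greatest element of this set.
\item \textsc{Address}$(i)$: take one step addressing $f_i$. Then, while $U(\sigma) \cap \Gamma_R(i) \ne \emptyset$, call \textsc{Address} on the $\pi$-greatest element of this set.
\end{itemize}

\begin{theorem}\label{thm:recursive}
Suppose that positive numbers $\psi_1,\ldots,\psi_m$ satisfy
\[
\zeta_i := \frac{\gamma_i}{\psi_i}\sum_{S \in \Indep(\Gamma_R(i))} \psi(S) < 1 \qquad \text{for all } i \in [m] \enspace .
\]
Put $\delta = 1 - \max_i \zeta_i$ and $T_0 = \log_2 \xi + \log_2 \sum_{S \in \Indep(\Span(\theta))} \psi(S)$. Then, for every $s > 0$, the recursive walk takes more than $(T_0+s)/\delta$ steps with probability at most $2^{-s}$.
\end{theorem}

\subsection{A General Theorem}

\begin{definition}\label{def:traceable}
Let $\Roots, \List(1),\ldots,\List(m)$ be families of subsets of $[m]$. An algorithm is \emph{traceable} with these families if, for each $t \ge 1$, there is an injection that assigns to every $W \in \Wt$ an unordered rooted forest on $t$ vertices such that:
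\begin{enumerate}
\item The vertices are labeled by the terms of $W$, counted with multiplicity.\label{it:labels}
\item The roots have distinct labels, and the set of these labels belongs to $\Roots$.
\item The children of a vertex labeled $i$ have distinct labels, and the set of these labels belongs to $\List(i)$.
\end{enumerate}
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
Suppose that an algorithm is traceable and that positive numbers $\psi_1,\ldots,\psi_m$ satisfy
\[
\zeta_i := \frac{\gamma_i}{\psi_i}\sum_{S \in \List(i)} \psi(S) < 1 \qquad \text{for all } i \in [m] \enspace .
\]
Put $\delta = 1 - \max_i \zeta_i$ and $T_0 = \log_2 \xi + \log_2 \sum_{S \in \Roots} \psi(S)$. Then
\begin{equation}\label{eq:tail}
\Pr[N \ge t] \le 2^{T_0}(1-\delta)^t \qquad \text{for every integer } t \ge 1 \enspace .
\end{equation}
In particular, for every $s>0$, the algorithm reaches a flawless state within $(T_0+s)/\delta$ steps with probability at least $1 - 2^{-s}$.
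\end{theorem}

If $\emptyset \notin \Roots$, the number of steps allowed here can be negative, and we then read it as zero.

\begin{remark}
The definition in~\cite{AIK} leaves it implicit that the labels of the forest are the terms of $W$. The proof given there uses this, and the theorem is false without it. For example, take $\Omega = \{a,b,c\}$, $\mu = (\frac14,\frac14,\frac12)$, $f_1 = \{a,b\}$ and $f_2 = \{a\}$. Let addressing $f_1$ swap $a$ and $b$, and let addressing $f_2$ lead to $c$. The algorithm that starts at $a$ and always addresses $f_1$ never stops. If we could record its sequence by a path labeled $2,\ldots,2$, then $\List(1) = \{\emptyset\}$, $\List(2) = \{\emptyset,\{2\}\}$ and $\psi_1 = \psi_2 = 2$ would give $\zeta_1 = \frac12$ and $\zeta_2 = \frac34$. Apart from item~\ref{it:labels}, we assume no relation between a sequence and its forest. In particular, the forest need not reflect the order of the steps.
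\end{remark}

\subsection{Comparison with Earlier Proofs}

The summation over states in~\eqref{eq:states} below is not new. It is the computation behind Lemma~1 of~\cite{AIK}, and it appears in matrix form in~\cite[Lemma~3.5]{AIS} and~\cite[Theorem~4.2]{HIK}. The simplification lies in the sum over forests. We know of three earlier methods for sums of this kind.

The first compares the sum with a branching process. It goes back to Moser and Tardos~\cite{MT} and Pegden~\cite{Pegden}, it is the method of~\cite{AIK}, and a process that generates forests is still used in the recent work~\cite{Dynamic}. The second, due to Giotis et al.~\cite{GKPT}, applies multivariate Lagrange inversion to a system of generating functions and ignores polynomial factors.

The third and shortest is induction on depth. It is used for trees in~\cite{FP}, for stable set sequences in~\cite{HV} and~\cite[Theorem~15]{Kolmogorov}, and for witness DAGs in~\cite[Proposition~4.4]{HIK}. It can be adapted to Theorem~\ref{thm:main}, and we regard it as the closest competitor. One rescales the charges by $1/(1-\delta)$, introduces the total weight of the trees with a given root label and bounded height, derives a nonlinear recurrence for these weights, bounds its iterates by $\psi$, and passes from bounded height back to size $t$. Our proof replaces these steps by the single identity~\eqref{eq:identity}. It deals only with forests of size exactly $t$, and it applies the hypothesis as stated, once per vertex.

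The tools are classical. Describing a forest by its successive broods is the breadth-first form of the \L ukasiewicz code; see~\cite[Chapter~6]{Pitman}. For particular rules of flaw choice, sequences of sets in which the earlier sets determine the next flaw appear in~\cite{AI} and~\cite[Definition~3.3]{AIS}. Summing out one symbol at a time is the argument behind Kraft's inequality, whose use in probabilistic estimates is surveyed in~\cite{MMR}. Up to normalization, the factors in~\eqref{eq:identity} are the offspring probabilities of the process in~\cite{AIK}. What we add is the observation that this code turns the hypothesis of Theorem~\ref{thm:main} directly into its conclusion, for every traceable algorithm.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $t \ge 1$.

\paragraph{Summing out the states.}
Whatever the rule for choosing flaws, the probability of addressing $w_1,\ldots,w_t$ while visiting $\sigma_1,\ldots,\sigma_{t+1}$ is at most $\theta(\sigma_1)\prod_k \rho_{w_k}(\sigma_k,\sigma_{k+1})$. Since $\theta \le \xi\mu$,
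\begin{equation}\label{eq:states}
\Pr[N \ge t]
\;\le\; \xi \sum_{W \in \Wt}\; \sum_{\sigma_1,\ldots,\sigma_{t+1}} \mu(\sigma_1) \prod_{k=1}^t \rho_{w_k}(\sigma_k,\sigma_{k+1})
\;\le\; \xi \sum_{W \in \Wt} \prod_{k=1}^t \gamma_{w_k} \enspace .
\end{equation}
For the second inequality, sum over $\sigma_1,\sigma_2,\ldots$ in this order. By the definition of the charges, the sum of $\mu(\sigma_k)\rho_{w_k}(\sigma_k,\sigma_{k+1})$ over $\sigma_k$ is at most $\gamma_{w_k}\mu(\sigma_{k+1})$, and the last sum is $\sum_{\sigma_{t+1}}\mu(\sigma_{t+1}) = 1$.

\paragraph{Summing out the forest.}
Number the vertices of the forest of $W$ breadth-first: the roots, then the children of vertex~1, then the children of vertex~2, and so on, each group in increasing order of label. Let $i_k$ be the label of vertex $k$, let $S_k$ be the set of labels of its children, and let $S_0$ be the set of labels of the roots. The tuple $(S_0,\ldots,S_t)$ determines the forest, and hence $W$. If each set is written in increasing order, the concatenation $S_0S_1\cdots S_t$ is the word $i_1 \cdots i_t$, which is a rearrangement of $W$. Therefore
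\begin{equation}\label{eq:identity}
\prod_{k=1}^t \gamma_{w_k} \;=\; \psi(S_0) \prod_{k=1}^t \frac{\gamma_{i_k}\psi(S_k)}{\psi_{i_k}} \enspace .
\end{equation}
Every vertex is a root or comes after its parent, so $i_k$ is already determined by the earlier sets: it is the $k$-th letter of $S_0 \cdots S_{k-1}$. Take this as the definition of $i_k$ for arbitrary sets, and let the sum over $S_k$ below be empty if there is no $k$-th letter. Distinct sequences $W$ then give distinct terms of the following nested sum, all of whose terms are nonnegative:
\[
\sum_{W \in \Wt} \prod_{k=1}^t \gamma_{w_k}
\;\le\; \sum_{S_0 \in \Roots} \psi(S_0)
\sum_{S_1 \in \List(i_1)} \frac{\gamma_{i_1}\psi(S_1)}{\psi_{i_1}}
\;\cdots
\sum_{S_t \in \List(i_t)} \frac{\gamma_{i_t}\psi(S_t)}{\psi_{i_t}} \enspace .
\]
The innermost sum is empty or equals $\zeta_{i_t}$, so it is at most $1-\delta$. Replace it by $1-\delta$, and do the same for $S_{t-1},\ldots,S_1$. This leaves $(1-\delta)^t \sum_{S_0 \in \Roots}\psi(S_0)$, which together with~\eqref{eq:states} proves~\eqref{eq:tail}.

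\medskip
For the last assertion, let $t$ be the least positive integer exceeding $(T_0+s)/\delta$. The algorithm misses the deadline only if $N \ge t$. As $1-\delta \le 2^{-\delta}$, this has probability at most $2^{T_0 - \delta t} \le 2^{-s}$. \qed

\section{Application to the Two Walks}\label{sec:walks}

Theorems~\ref{thm:simple} and~\ref{thm:recursive} follow from Theorem~\ref{thm:main} once the two walks are known to be traceable with the appropriate families. This was shown by Achlioptas and Iliopoulos~\cite{AI}, and we verify it for completeness, using their Break Forests and Recursive Forests.

For each $W \in \Wt$, fix one run of positive probability that begins by addressing $W$. The vertices of the forest will be the steps $1,\ldots,t$ of this run, with step $k$ labeled $w_k$. In each case we define the parents, check the sets of labels, and show that the unordered labeled forest determines $W$.

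\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Take $\Roots = 2^{\Span(\theta)}$ and $\List(i) = 2^{\Gamma(i)}$. Let the parent $p(k)$ of step $k$ be the last step $\ell < k$ such that $w_\ell = w_k$ or $w_k \notin U(\sigma_\ell)$. If there is no such step, make $k$ a root and put $p(k) = 0$. By this choice,
\begin{equation}\label{eq:waiting}
w_k \in U(\sigma_r) \setminus \{w_r\} \qquad \text{whenever } p(k) < r < k \enspace .
\end{equation}
Since also $w_k \in U(\sigma_k)$, we get $w_k \in U(\sigma_{p(k)+1})$. Thus the label of a root lies in $U(\sigma_1) \subseteq \Span(\theta)$, and the label of any other vertex is caused by its parent step and lies in $\Gamma(w_{p(k)})$. If $r < k$ and $p(r) = p(k)$, then $w_r \ne w_k$ by~\eqref{eq:waiting}. So the roots have distinct labels, and so do the children of any vertex.

To recover $W$, suppose that steps $1,\ldots,r-1$ have been located in the forest. Consider the remaining vertices that are roots or children of located vertices. Step $r$ is one of them. Any other such vertex $k$ has $p(k) < r < k$, so~\eqref{eq:waiting} and the rule of the walk show that $w_k$ is strictly below $w_r$ in $\pi$. Hence step $r$ is the unique one with the $\pi$-greatest label.
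\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recursive}]
Take $\Roots = \Indep(\Span(\theta))$ and $\List(i) = \Indep(\Gamma_R(i))$. Each step is made by one call of \textsc{Address}. Let its parent be the step of the invoking call, and let the calls from the main loop be the roots. The labels of the roots will turn out to lie in $U(\sigma_1)$, and the children of a vertex labeled $i$ have labels in $\Gamma_R(i)$ by construction.

If a call \textsc{Address}$(j)$ starts in state $\sigma$ and returns in state $\tau$, then
\begin{equation}\label{eq:shrink}
U(\tau) \subseteq U(\sigma) \setminus (\{j\} \cup \Gamma_R(j)) \enspace .
\end{equation}
Indeed, after the call's own step, every present flaw lies in $(U(\sigma) \setminus \{j\}) \cup \Gamma_R(j)$. By induction on the length of the call, its subcalls can only shrink the set of present flaws. When it returns, no element of $\Gamma_R(j)$ is present.

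Now consider one execution of either while loop. By~\eqref{eq:shrink}, the set from which it chooses shrinks from one iteration to the next, and after $j$ is chosen this set avoids $\{j\} \cup \Gamma_R(j)$. Thus the chosen labels are distinct, they decrease in $\pi$, and no arc of $R$ leads from an earlier one to a later one. In the main loop they all lie in $U(\sigma_1) \subseteq \Span(\theta)$. So the sets of labels belong to the stated families. Finally, $W$ is recovered by reading the forest in preorder, visiting the roots, and the children of each vertex, in $\pi$-decreasing order.
\end{proof}

\end{document}
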